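# Bayes-assisted asymptotic confidence sequences without strong coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian, Cortinovis and Caron showed that prior information can be built into an asymptotic confidence sequence, and used this to make prediction-powered inference anytime-valid. Their proof passes through a Gaussian mixture martingale and the Komlós–Major–Tusnády coupling. We give a short proof whose only external inputs are Kolmogorov's maximal inequality and the strong law of large numbers. It needs only a finite variance, and it shows that the intervals eventually *coincide* with an explicit exact confidence sequence. The non-i.i.d. extension, the Type-I error guarantee and the prediction-powered procedures follow from the same argument.

## 1 Introduction

An analyst who inspects data as they arrive needs intervals that remain valid over time, and would like them to be shorter when prior knowledge turns out to be accurate. Prediction-powered inference (PPI) [2] is a natural example, since the bias of a good predictor is expected to be small. Kilian, Cortinovis and Caron [1] proposed intervals designed for this purpose.

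Formally, let $Y_1,Y_2,\ldots$ be i.i.d. with mean $\mu$ and variance $\sigma^2>0$, and write $\overline Y_t$ and $\widehat\sigma_t^2$ for the sample mean and variance. Given $\alpha\in(0,1)$ and a prior probability density $p$ on $\mathbb R$, set

$$
\eta_t(z)=\int \mathcal N(z;\zeta,1/t)\,p(\zeta)\,d\zeta,
\qquad
R^{\mathrm{BA}}_{\alpha,t}(y,s)=\frac{s}{\sqrt t}\sqrt{\log\frac{t}{2\pi\alpha^2\,\eta_t(y/s)^2}}.
\tag{1}
$$

The main theorem of [1], their Theorem 3, states that $[\overline Y_t\pm R^{\mathrm{BA}}_{\alpha,t}(\overline Y_t,\widehat\sigma_t)]$ is an asymptotic confidence sequence for $\mu$ with approximation rate $1/\sqrt{t\log t}$. It assumes that $\mathbb E|Y_1|^{2+\delta}<\infty$ for some $\delta>0$, and that $p$ is continuous and positive near $\mu/\sigma$.

The proof in [1] builds an exact sequence for Gaussian data from the method of mixtures and Ville's inequality. It transfers this to general data by the Komlós–Major–Tusnády (KMT) coupling [5]. It then compares the two radii, using a Marcinkiewicz–Zygmund rate for $\widehat\sigma_t$ and a limit theorem for $\eta_t$.

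We replace all of these steps by a comparison with the deterministic sequence

$$
h_t=\frac{(\log_2 2t)^{1/3}}{\sqrt t}.
$$

The estimation error is almost surely $O(h_t)$, whereas the radius is at least of order $\sqrt{\log t/t}$, which is larger. Imposing a suitable multiple of $h_t$ as a floor on the radius therefore gives an exact confidence sequence, and changes only finitely many intervals.

Section 2 discusses earlier work. Section 3 states the results on confidence sequences, and Sections 4 and 5 apply them to PPI. Section 6 comments on their scope. Complete proofs are in the Supplementary Material.

## 2 Related Work

Confidence sequences go back to Darling and Robbins [6], as does their construction by a union bound over geometrically growing blocks of time. Waudby-Smith et al. [7] defined the asymptotic version and established it by strong Gaussian approximation, a route followed in [1] and, for time series, by Ge and Liu [8]. Both [7, §2.1 of the arXiv version] and [8, §3.1] point out that the probability of covering at all late times can tend to one, whatever the nominal level. The closest precedent we know for our floor on the radius is due to Cai, Hu and Ramdas [9, §4.3]. Having derived bands for a distribution function by Gaussian approximation, they make them exact by modifying finitely many initial terms.

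The error bound we use is not new in substance. Its almost sure form is weaker than the Hartman–Wintner law of the iterated logarithm [10], and sharper time-uniform bounds under a finite variance are given by Wang and Ramdas [11] and Ruf and Waudby-Smith [12]. A crude bound suffices here, and we prove it directly with the first-passage argument of Hoffmann-Jørgensen [13].

PPI and PPI++ are due to Angelopoulos et al. [2, 3], and the use of a prior on the prediction bias to Cortinovis and Caron [4]. The intervals and estimators analysed below are those of [1]. Our contribution is the proof of their validity.

## 3 Asymptotic confidence sequences

### 3.1 Background

We use the definitions of [1], written for symmetric intervals.

**Definition 1 (Confidence sequence).** Random sets $(\mathcal C_t)_{t\ge1}$ form a $(1-\alpha)$ confidence sequence (CS) for $\mu$ if $\Pr(\mu\in\mathcal C_t\text{ for all }t\ge1)\ge1-\alpha$.

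**Definition 2 (Asymptotic confidence sequence).** Let $\widehat\mu_t$ be consistent for $\mu$, and let $R_t>0$. The intervals $[\widehat\mu_t\pm R_t]$ form a $(1-\alpha)$-AsympCS with approximation rate $a_t$ if there is a possibly unknown $(1-\alpha)$ CS $[\widehat\mu_t-L_t^\star,\widehat\mu_t+U_t^\star]$ such that

$$
\max\{L_t^\star-R_t,\;U_t^\star-R_t\}=o(a_t)\quad\text{a.s.}
$$

We call the intervals *eventually exact at level $1-\alpha$* if the reference CS can be chosen so that, almost surely, $L_t^\star=U_t^\star=R_t$ for all large $t$. Such intervals form a $(1-\alpha)$-AsympCS with every positive approximation rate, and in particular with rate $1/\sqrt{t\log t}$. They also meet the eventual-inclusion requirement of [8, Definition 3.1].

Alongside (1) we treat the non-assisted radius of [7], defined for a fixed $\rho>0$ by

$$
R^{\mathrm{NA}}_{\alpha,t}(s)=\frac{s}{\sqrt t}\sqrt{\Big(1+\frac1{t\rho^2}\Big)\log\frac{t\rho^2+1}{\alpha^2}}.
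\tag{2}
$$

Both radii are positive and finite for $s>0$. For (1), this is because $0<\eta_t\le\sqrt{t/(2\pi)}$.

Throughout, $p$ is any probability density that is bounded on bounded sets, which includes every continuous density. Limiting variances are taken to be positive, as they implicitly are in [1]. A variance estimate that is zero or undefined is replaced by $1$, and so is an undefined regression coefficient. Under our hypotheses this almost surely happens only finitely often.

### 3.2 Bayes-assisted confidence sequences

The first result contains Theorem 3 of [1] and its non-assisted counterpart, Theorem 1 of [1].

**Theorem 1 (i.i.d. case).** *Let $(Y_t)_{t\ge1}$ be i.i.d. with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $R_t$ be either $R^{\mathrm{BA}}_{\alpha,t}(\overline Y_t,\widehat\sigma_t)$ or $R^{\mathrm{NA}}_{\alpha,t}(\widehat\sigma_t)$. Then*

$$
\Big[\,\overline Y_t\pm\max\Big\{R_t,\ \frac{9\sigma h_t}{\sqrt\alpha}\Big\}\Big]
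\tag{3}
$$

*is a $(1-\alpha)$ CS for $\mu$, and almost surely it equals $[\overline Y_t\pm R_t]$ for all large $t$. In particular, $[\overline Y_t\pm R_t]$ is a $(1-\alpha)$-AsympCS with approximation rate $1/\sqrt{t\log t}$.*

The reference sequence (3) can be computed from the observations and $\sigma$ alone. The reference sequence in [1] depends on $\sigma$ and also on the unobserved coupled Gaussian variables.

The main step of the proof is the bound $\overline Y_t-\mu=O(h_t)$. On the $k$th dyadic block of time, Kolmogorov's inequality bounds the probability of a deviation of this size by a multiple of $k^{-2/3}$, which is not summable. However, a random walk without large steps can travel three times as far only by making two such deviations in succession. This squares the bound to $k^{-4/3}$, which is summable.

Beyond this bound, the proof only needs $\widehat\sigma_t$ to stay away from zero. It therefore extends to other estimators.

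**Theorem 2 (General case).** *Let $\widehat\mu_t$ and $\widehat\sigma_t>0$ be real random variables such that, almost surely,*

$$
\widehat\mu_t-\mu=O(h_t)\qquad\text{and}\qquad\liminf_{t\to\infty}\widehat\sigma_t>0.
\tag{4}
$$

*Let $R_t$ be either $R^{\mathrm{BA}}_{\alpha,t}(\widehat\mu_t,\widehat\sigma_t)$ or $R^{\mathrm{NA}}_{\alpha,t}(\widehat\sigma_t)$. Then $[\widehat\mu_t\pm R_t]$ is eventually exact at level $1-\alpha$.*

*Condition (4) holds in particular if, almost surely, $\widehat\sigma_t\to\sigma>0$ and $\widehat\mu_t=\overline W_t+o(1/\sqrt{t\log t})$, where the $W_i$ are i.i.d. $\mathcal N(\mu,\sigma^2)$.*

The last sentence gives Theorems 2 and 4 of [1], without their requirement that $|\widehat\sigma_t-\sigma|=o(1/\log t)$.

### 3.3 Asymptotic Type-I error control

Theorem 5 of [1] bounds the following limit below by $1-\alpha$. The comparison with $h_t$ gives its value.

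**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, the intervals $\mathcal C_t$ of radius $R_t$ satisfy*

$$
\lim_{m\to\infty}\Pr(\mu\in\mathcal C_t\text{ for all }t\ge m)=1.
\tag{5}
$$

## 4 Control variates and PPI

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. labelled observations, let $(\widetilde X_j)_{j\ge1}$ be i.i.d. unlabelled inputs distributed as $X_1$, and let $f$ be a fixed predictor. When the $n$th label arrives, $N_n\ge n$ unlabelled inputs are available. Given a convex loss with subgradient $\ell'_\theta$, the target $\theta^\star$ solves $g_{\theta^\star}=0$, where $g_\theta=\mathbb E\,\ell'_\theta(X_1,Y_1)$.

Fix $\theta$, drop it from the notation, and put

$$
V_i=\ell'_\theta(X_i,Y_i),\qquad U_i=\ell'_\theta(X_i,f(X_i)),\qquad \widetilde U_j=\ell'_\theta(\widetilde X_j,f(\widetilde X_j)).
$$

The quantities $m=\mathbb EU_1$, $g=\mathbb EV_1$ and $\Delta=g-m$ are estimated by

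$$
\widehat m_n=\frac1{N_n}\sum_{j=1}^{N_n}\widetilde U_j,\qquad
\widehat g_n=\overline V_n-\lambda_n(\overline U_n-\widehat m_n),\qquad
\widehat\Delta_n=\widehat g_n-\widehat m_n.
$$

PPI takes $\lambda_n=1$. PPI++ takes $\lambda_n$ to be the least-squares slope of $V$ on $U$ in the labelled sample.

Write $s_n^2(\cdot)$ for a sample variance over the $n$ labelled points, with divisor $n-1$, and $(\widehat\sigma_n^f)^2$ for the sample variance of $\widetilde U_1,\ldots,\widetilde U_{N_n}$. With $r_n=n/N_n$ and $e_n=\frac{n-1}{n-2}s_n^2(V-\lambda_nU)$, the other variance estimates of [1] are as follows.

| | $(\widehat\sigma^g_n)^2$ | $(\widehat\sigma^\Delta_n)^2$ |
|---|---|---|
| PPI | $e_n+r_n(\widehat\sigma_n^f)^2$ | $s_n^2(V-U)$ |
| PPI++ | $(1-r_n)e_n+r_ns_n^2(V)$ | $(1-r_n)e_n+r_ns_n^2(V-U)$ |

The next proposition takes the place of the strong coupling for control-variate estimators developed in [1, §4.1].

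**Proposition 1.** *Assume that $U_1$ and $V_1$ have finite variances, that $r_n\to r\in[0,1]$ and, for PPI++, that $\mathrm{var}(U_1)>0$. Then, almost surely, $\widehat m_n-m$, $\widehat g_n-g$ and $\widehat\Delta_n-\Delta$ are all $O(h_n)$, and each variance estimate converges to its population counterpart.*

## 5 Anytime-valid, Bayes-assisted PPI

We can now recover Propositions 3–5 of [1], together with the combined interval that concludes their Section 5. Neither moments beyond the second nor a rate of convergence for $r_n$ are required.

**Proposition 2.** *Assume the hypotheses of Proposition 1, and let $0<\delta<\alpha$. Each of the following sequences is eventually exact at level $1-\alpha$ and satisfies (5) for its target, provided that the variance estimates it uses have positive limits:*

1. *$[\widehat g_n\pm R^{\mathrm{NA}}_{\alpha,n}(\widehat\sigma^g_n)]$, for $g$;*
2. *$[\widehat m_n\pm R^{\mathrm{NA}}_{\alpha,n}(\widehat\sigma^f_n)]$ and $[\widehat m_n\pm R^{\mathrm{NA}}_{\alpha,N_n}(\widehat\sigma^f_n)]$, for $m$;*
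3. *$[\widehat\Delta_n\pm R^{\mathrm{BA}}_{\alpha,n}(\widehat\Delta_n,\widehat\sigma^\Delta_n)]$, for $\Delta$;*
4. *$[\widehat g_n\pm\{R^{\mathrm{BA}}_{\alpha-\delta,n}(\widehat\Delta_n,\widehat\sigma^\Delta_n)+R^{\mathrm{NA}}_{\delta,N_n}(\widehat\sigma^f_n)\}]$, for $g$.*

The confidence region for $\theta^\star$ consists of those $\theta$ for which the interval in item 1, or in item 4, contains $0$. It contains $\theta^\star$ exactly when the interval at $\theta^\star$ contains $g_{\theta^\star}$, so it inherits (5).

For the squared loss, $\widehat g_n=\theta-\widehat\theta_n$, where neither $\widehat\theta_n$ nor the radius depends on $\theta$. The region is then the image of the interval at $\theta^\star$ under $u\mapsto\theta^\star-u$, and so it is itself eventually exact.

## 6 Discussion

We have proved the validity theorems of [1] under weaker hypotheses, with no Gaussian approximation. The auxiliary expansions and couplings in their Propositions 1 and 2 are bypassed rather than reproved.

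The argument also covers the Bayes-assisted balls in $\mathbb R^d$ of [1, §S4], with positive definite covariance. Lemma S1 applies to each coordinate. The bound (S2) holds with $t^{d/2}$ in place of $\sqrt t$, so the radius is again at least of order $\sqrt{\log t/t}$. Lemma S3 holds with the Euclidean norm.

The proof also shows a limitation of Definition 2. The time after which the two sequences agree can be extremely large, and intervals computed at one level $\alpha$ satisfy the definition at every other level. Thus the statements, here and in [1], do not give finite-sample calibration of (1). The reason to choose that particular radius remains its exactness for Gaussian data with known variance. Delayed-start guarantees, in which the boundary changes with the starting time [7, 14], are different statements and are not addressed here.

---

# Supplementary Material

## S1 Additional background

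We use two textbook facts [15, §§2.4–2.5] about the partial sums $S_t$ of i.i.d. variables $\xi_i$.

**Strong law of large numbers.** If $\mathbb E|\xi_1|<\infty$, then $S_t/t\to\mathbb E\xi_1$ a.s.

**Kolmogorov's maximal inequality.** If $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2=1$, then $\Pr(\max_{t\le n}|S_t|>x)\le n/x^2$ for all $x>0$.

## S2 Secondary results

### S2.1 An upper bound on the error

**Lemma S1.** *Let $(Y_t)$ be i.i.d. with mean $\mu$ and finite variance $\sigma^2$. For every $\alpha\in(0,1)$,*

$$
\Pr\Big(|\overline Y_t-\mu|\le\frac{9\sigma h_t}{\sqrt\alpha}\text{ for all }t\ge1\Big)\ge1-\alpha.
$$

*Consequently, $\overline Y_t-\mu=O(h_t)$ a.s.*

*Proof.* The case $\sigma=0$ is trivial, so normalise to $\mu=0$ and $\sigma=1$. Let $S_t=Y_1+\dots+Y_t$ and $M_n=\max_{t\le n}|S_t|$. Fix $x>0$, and let $\tau$ be the first time at which $|S_t|>x$.

Suppose that $M_n>3x$ and that $|Y_i|\le x$ for all $i\le n$. Then $\tau\le n$ and $|S_\tau|\le2x$, so $\max_{j\le n}|S_{\tau+j}-S_\tau|>x$. For each $s$, the walk $(S_{s+j}-S_s)_{j\ge1}$ has the law of $(S_j)_{j\ge1}$ and is independent of $\{\tau=s\}$. The supposed event therefore has probability at most

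$$
\sum_{s\le n}\Pr(\tau=s)\Pr(M_n>x)=\Pr(M_n>x)^2.
$$

By Kolmogorov's inequality,

$$
\Pr(M_n>3x)\le n\Pr(|Y_1|>x)+n^2/x^4.
\tag{S1}
$$

Apply (S1) with $n=2^k$ and $x=x_k=2\alpha^{-1/2}k^{1/3}2^{k/2}$, and sum over $k\ge1$:

$$
\sum_{k\ge1}\Pr(M_{2^k}>3x_k)
\le\mathbb E\sum_{k\ge1}2^k\,\mathbf 1\Big\{2^k<\frac{\alpha Y_1^2}4\Big\}+\frac{\alpha^2}{16}\sum_{k\ge1}k^{-4/3}
\le\frac\alpha2+\frac{\alpha^2}4<\alpha.
$$

Here we used $\sum_k2^k\mathbf 1\{2^k<y\}\le2y$ for $y\ge0$, and $\sum_kk^{-4/3}\le4$.

Hence, with probability at least $1-\alpha$, we have $M_{2^k}\le3x_k$ for every $k$. On this event, given $t$, choose $k$ with $2^{k-1}\le t<2^k$. Then

$$
|S_t|\le3x_k\le6\alpha^{-1/2}(\log_22t)^{1/3}\sqrt{2t}\le9\alpha^{-1/2}\,t\,h_t.
$$

This proves the inequality. Letting $\alpha\downarrow0$ gives the almost sure bound. ∎

### S2.2 A lower bound on the radius

**Lemma S2.** *Let $(y_t)$ be a bounded real sequence, and let $s_t>0$ satisfy $\liminf s_t>0$. If $R_t$ is either $R^{\mathrm{BA}}_{\alpha,t}(y_t,s_t)$ or $R^{\mathrm{NA}}_{\alpha,t}(s_t)$, then $R_t/h_t\to\infty$.*

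*Proof.* The sequence $z_t=y_t/s_t$ satisfies $|z_t|\le K$ for some $K$. Splitting the integral in (1) according to whether $|\zeta-z_t|\le1$ gives

$$
\eta_t(z_t)\le\sup_{|\zeta|\le K+1}p(\zeta)+\sqrt t\,e^{-t/2}=O(1).
\tag{S2}
$$

Thus, for some constant $C$, the Bayes-assisted radius satisfies $R_t^2\ge s_t^2(\log t-C)/t$. The same bound is immediate from (2) for the non-assisted radius. Since $h_t^2=o(\log t/t)$, the claim follows. ∎

### S2.3 Combining the two bounds

**Lemma S3.** *Suppose that $R_t>0$ and that, almost surely, $\widehat\mu_t-\mu=O(h_t)$ and $R_t/h_t\to\infty$. Then there is a constant $q$ such that*

$$
\Pr(|\widehat\mu_t-\mu|\le qh_t\text{ for all }t\ge1)\ge1-\alpha.
\tag{S3}
$$

*For any such $q$, the intervals $[\widehat\mu_t\pm R_t]$ are eventually exact at level $1-\alpha$, with reference CS $[\widehat\mu_t\pm\max\{R_t,qh_t\}]$. They also satisfy (5).*

*Proof.* The estimator is consistent because $h_t\to0$. The variable $\sup_t|\widehat\mu_t-\mu|/h_t$ is almost surely finite, so (S3) holds for large $q$. By (S3), the reference intervals form a $(1-\alpha)$ CS.

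Almost surely, $R_t$ exceeds both $qh_t$ and $|\widehat\mu_t-\mu|$ for all large $t$. The first comparison gives eventual exactness. The second shows that the events in (5) increase to an event of probability one. ∎

## S3 Proofs

### S3.1 Proofs of Theorems 1, 2 and 3

We begin with the general case. Under (4), Lemma S2 applies on almost every sample path and gives $R_t/h_t\to\infty$. Lemma S3 then gives eventual exactness and (5). For the last sentence of Theorem 2, apply Lemma S1 to $(W_i)$ and note that $1/\sqrt{t\log t}=O(h_t)$.

In the setting of Theorem 1, Lemma S1 gives $\overline Y_t-\mu=O(h_t)$ a.s., and the strong law gives $\widehat\sigma_t\to\sigma>0$ a.s. So (4) holds. Lemma S1 also shows that (S3) holds with $q=9\sigma/\sqrt\alpha$, which yields the reference sequence (3). ∎

### S3.2 Proof of Proposition 1

All statements here hold almost surely. By the strong law, the sample variances and covariances converge to their population values. Hence $\lambda_n$, $e_n$ and the variance estimates converge as well.

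The sequence $h_t$ is decreasing and $N_n\ge n$, so Lemma S1 gives $\widehat m_n-m=O(h_{N_n})=O(h_n)$. Applying the lemma also to $(U_i)$ and $(V_i)$, and using the boundedness of $\lambda_n$, we obtain

$$
\widehat g_n-g=(\overline V_n-g)-\lambda_n\big\{(\overline U_n-m)-(\widehat m_n-m)\big\}=O(h_n).
$$

Subtracting the two estimates gives $\widehat\Delta_n-\Delta=O(h_n)$. ∎

### S3.3 Proof of Proposition 2

For items 1 and 3, and for the first sequence in item 2, Proposition 1 verifies (4), so Theorems 2 and 3 apply. For the second sequence in item 2, apply Theorems 1 and 3 to $(\widetilde U_j)$ and read the intervals at the times $N_n\ge n$.

In item 4, the error is $O(h_n)$ by Proposition 1. The radius is at least its Bayes-assisted term, whose ratio to $h_n$ tends to infinity by Lemma S2. Lemma S3 completes the proof. ∎
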